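\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{KL}}
\newcommand{\Rmax}{R_{max}}

\title{ContraBAR by Telescoping:\\ A Short Proof of the Policy Improvement Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Bayes-optimal agent in meta reinforcement learning (meta RL) acts on its entire history, while a practical agent acts on a learned summary. Choshen and Tamar bounded the cost of this compression for their contrastive method, ContraBAR. If the summary loses at most $\epsilon$ of the information about the next state and reward, then a policy improvement step with horizon $T$ and action ratios at most $\beta$ loses at most $\epsilon^{1/3}\Rmax T^2(\sqrt2+4\beta^T)$ in return. We prove this theorem with one telescoping sum and one chain of inequalities. Under the same hypotheses, the argument gives the better bound $\Rmax T(T+1)\sqrt{2\beta^T\epsilon}$, and an example shows that the factor $\sqrt{\beta^T\epsilon}$ is sharp. We also give a direct proof of their companion theorem, that an exact minimizer of the contrastive loss is an information state.
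\end{abstract}

\section{Introduction}

An agent in meta reinforcement learning (meta RL) faces a task drawn from a prior, and has to identify the task while collecting reward. Everything it has seen may bear on its next decision, so practical methods compress the history $h_t$ into a recurrent representation $c_t$ and train a policy on that \citep{zintgraf}. In ContraBAR \citep{contrabar}, the representation is trained by contrastive predictive coding (CPC, \citealt{oord}).

Choshen and Tamar support their method with two theorems. Their Theorem 4.3 says that an exact minimizer of the CPC loss is sufficient for control. Their Theorem 4.5, which they designate as the main result, treats a representation with information loss $\epsilon$ under the data collecting policy $\pi_k$. Among policies whose action probabilities are at most $\beta$ times those of $\pi_k$, it compares the best history based policy $\pi^*$ with the policy $\hat\pi$ obtained by planning on $c_t$. Writing $J$ for the expected return, it states that
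\begin{equation}\label{eq:original}
J(\pi^*)-J(\hat\pi)\le \epsilon^{1/3}\Rmax T^2(\sqrt2+4\beta^T).
\end{equation}

The difficulty is that $\epsilon$ controls the prediction error only on average, while the usual backward induction for approximate information states needs a bound at every history. The original proof therefore sorts histories into good and bad ones by a threshold, and controls the bad ones with Markov's inequality and a union bound. It then builds two auxiliary policies, compares each with a real policy, runs a backward induction for each, and tunes the threshold. This takes eight propositions and a corollary.

Our first contribution is a proof of \eqref{eq:original} without any of these devices. When the planner's value function is telescoped along a real trajectory, the prediction errors appear only through their expectations, so an average bound is all that is needed. The exponent $1/3$ came from the threshold, and it improves to $1/2$. Our second contribution is a direct proof of the exact theorem, valid for any number of negative samples, which does not pass through a mutual information bound. Our third contribution is a pair of examples, showing that (1) the improved rate is sharp, and (2) the recurrence of the representation, which both proofs use, cannot be dropped.

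\section{Background and Problem Formulation}\label{sec:background}

This section fixes notation for the setting of \citet{contrabar}.

\subsection{Meta RL and POMDPs}

A Markov decision process (MDP) is drawn from a prior and hidden from the agent, who interacts with it for $T\ge1$ steps. This is a partially observed MDP (POMDP). We write
\[
y_t=(r_t,s_{t+1}),\qquad h_0=s_0,\qquad h_{t+1}=(h_t,a_t,y_t),
\]
where $s_t$, $a_t$ and $r_t$ are the state, action and reward, and $|r_t|\le\Rmax$. A policy $\pi$ draws $a_t$ from $\pi(\cdot|h_t)$, and its return is $J(\pi)=\E^\pi[\sum_{t=0}^{T-1}r_t]$. Since a policy sees the task only through the history, the conditional law $p_t(\cdot|h_t,a_t)$ of $y_t$ is the same for all policies. So is the law of $h_0$.

The reader may take all spaces to be finite. The proof of Theorem \ref{thm:approx} applies unchanged to standard Borel spaces, provided the value functions and policies in its statement are measurable.

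\subsection{Information States}

A \emph{representation} is a sequence $c_t=\sigma_t(h_t)$ that is updated recurrently:
\begin{equation}\label{eq:recurrent}
c_{t+1}=\phi_t(c_t,a_t,y_t).
\end{equation}
The ContraBAR encoder has this form, and \eqref{eq:recurrent} is part of the causal model in Appendix A of \citet{contrabar}.

\begin{definition}[Information state, \citealp{ais}]
A representation is an information state if the following depend on $h_t$ only through $c_t$, for every $t<T$ and every action $a_t$:

\textbf{P1} the expected reward $\E[r_t|h_t,a_t]$;

\textbf{P2} the law of $c_{t+1}$ given $(h_t,a_t)$.
\end{definition}

Logarithms are natural. Besides Jensen's inequality, we use three textbook facts \citep{cover}. The divergence $\KL(p\|q)$ is nonnegative and vanishes only when $p=q$. Pinsker's inequality states that $\|p-q\|_1\le\sqrt{2\KL(p\|q)}$. Finally, when $c$ is a function of $h$, the chain rule for mutual information reads
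\begin{equation}\label{eq:chain}
I(y;h|a)=I(y;c|a)+\E\,\KL\big(P_{y|h,a}\,\|\,P_{y|c,a}\big).
\end{equation}
This is the expectation of $\log\frac{P(y|h,a)}{P(y|a)}=\log\frac{P(y|c,a)}{P(y|a)}+\log\frac{P(y|h,a)}{P(y|c,a)}$.

\section{Related Work}

The two theorems are due to \citet{contrabar}, and we know of no other proof of \eqref{eq:original}. We keep two ingredients of their argument, namely \eqref{eq:chain} and Pinsker's inequality, and replace the rest. The tools we replace it with are standard, and we review their sources here.

\citet{ais} introduce approximate information states and derive value bounds by backward induction from errors that are uniform over histories. They also observe that a recurrent statistic which predicts the next observation satisfies \textbf{P2}. \citet{bozkurt} allow the errors to depend on the history, and propagate them by a backward recursion with a supremum over actions. In the present setting the error is known only on average under one policy.

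A different approach writes a difference of returns as a sum of expected one-step errors. It goes back to the simulation lemma \citep{kearns} and the performance difference lemma \citep{kakade}. Closest to our argument are Lemma 1 and Theorem 2 of \citet{xie}, who telescope an arbitrary $Q$-function along both a competitor and the greedy policy, and then change measure to the data. Our identity \eqref{eq:telescope} is a finite horizon form of this idea, and a case of the extended value difference lemma \citep{cai,shani}. \citet{deepspi} combine bounded policy ratios with average model losses to obtain safe policy improvement in MDPs with Lipschitz latent models. What we add is the observation that telescoping on histories, with the ratio constraint inside the greedy step, proves the ContraBAR bound at the sharp rate.

On the contrastive side, \citet{oord} identify the optimal score as a log density ratio, and \citet{ma} prove consistency of the ranking loss for a fixed number of negatives. The link to sufficiency appears in \citet{jiang}, and quantitatively in \citet{oko} and \citet{lin}, whose downstream guarantees concern prediction rather than control. Our proof of Theorem \ref{thm:exact} is this density ratio argument, applied with the full history as the context.

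\section{Method}

We recall the CPC loss, and then state the exact and the approximate theorems, numbered as in \citet{contrabar}. Complete proofs are in Appendix \ref{app:proofs}, and neither depends on the other.

\subsection{Contrastive Predictive Coding}\label{sec:cpc}

Let the data distribution $P_{\mathcal D}$ be the law of a trajectory under some mixture of policies. Draw $t$ uniformly from $\{0,\dots,T-1\}$ and $(h_t,a_t,y_t)$ from $P_{\mathcal D}$. Put $y^1=y_t$, and draw $M-1\ge1$ negatives $y^2,\dots,y^M$ independently from $\nu_t(\cdot|a_t)$. Here $\nu_t$ is the law of $y_t$ in the data, either conditioned on $a_t$ or not. The loss is
\[
\mathcal L_M=-\E\left[\log\frac{\exp f(c_t,a_t,y^1)}{\sum_{j=1}^M\exp f(c_t,a_t,y^j)}\right].
\]
As in the original analysis, this is the population loss for prediction one step ahead, and it is minimized with no capacity restriction on the representation or on the score $f$. We allow $f=-\infty$; Remark \ref{rem:finite} covers real valued scores.

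\subsection{Learning Information States with CPC}

The coverage assumption below concerns probabilities of single histories, so in this subsection the spaces are countable.

\begin{definition}[Possible history]
A history is possible if it has positive probability under some policy.
\end{definition}

\begin{assumption}\label{ass:cover}
Every possible history $h_t$ with $t\le T$ has $P_{\mathcal D}(h_t)>0$.
\end{assumption}

\begin{theorem}\label{thm:exact}
Under Assumption \ref{ass:cover}, if a representation and a score jointly minimize $\mathcal L_M$, then the representation satisfies \textbf{P1} and \textbf{P2} on all possible histories.
\end{theorem}

The idea is that the full history is itself a representation, so a minimizer must pick out the positive sample as well as an observer who knows $h_t$. This forces $p_t(y|h_t,a_t)\propto\nu_t(y|a_t)\exp f(c_t,a_t,y)$, and the right side involves the history only through $c_t$.

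\subsection{Learning Approximate Information States with CPC}

We now drop both coverage and exact minimization. The data comes from a policy $\pi_k(\cdot|c_t)$ which, as in \citet{contrabar}, acts on the representation. Policies may depend on $t$, and we suppress this index.

\begin{assumption}\label{ass:eps}
Under $\pi_k$, we have $I(y_t;h_t|a_t)-I(y_t;c_t|a_t)\le\epsilon$ for all $t<T$.
\end{assumption}

If both informations are infinite, their difference is understood as the last term of \eqref{eq:chain}.

Fix $\beta\ge1$. Let $\Delta_t(c)$ be the set of action distributions $\mu$ with $\mu\le\beta\,\pi_k(\cdot|c)$. This is the original constraint $\max_a\mu(a)/\pi_k(a|c)\le\beta$, which no distribution meets when $\beta<1$. Let $\Pi_\beta$ be the set of history based policies with $\pi(\cdot|h_t)\in\Delta_t(c_t)$ for all $h_t$, and let $\pi^*$ be optimal in $\Pi_\beta$.

Let $q_t(\cdot|c,a)$ be the law of $y_t$ given $c_t=c$ and $a_t=a$ under $\pi_k$. At pairs that $\pi_k$ does not reach, take any law with rewards in $[-\Rmax,\Rmax]$. Through \eqref{eq:recurrent}, $q_t$ determines the mean reward $\hat r_t(c,a)$ and the law $\hat P_t(\cdot|c,a)$ of $c_{t+1}$. We can now state the main theorem.

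\begin{theorem}\label{thm:approx}
Suppose that Assumption \ref{ass:eps} holds. Put $\hat V_T=0$ and, for $t<T$,
\begin{equation}\label{eq:dp}
\hat Q_t(c,a)=\hat r_t(c,a)+\E_{c'\sim\hat P_t(\cdot|c,a)}\hat V_{t+1}(c'),
\qquad
\hat V_t(c)=\max_{\mu\in\Delta_t(c)}\E_{a\sim\mu}\hat Q_t(c,a).
\end{equation}
Let $\hat\pi(\cdot|c)$ attain the maximum. Then every $\pi\in\Pi_\beta$ satisfies
\begin{equation}\label{eq:new}
J(\pi)-J(\hat\pi)\le2\Rmax\sum_{t=0}^{T-1}(T-t)\sqrt{2\beta^{t+1}\epsilon}\le\Rmax T(T+1)\sqrt{2\beta^T\epsilon}.
\end{equation}
Moreover, \eqref{eq:original} holds.
\end{theorem}

The proof compares both returns with the planner's forecast $\E\hat V_0(c_0)$. Up to a sum of expected prediction errors, $\hat\pi$ earns this forecast and no policy in $\Pi_\beta$ earns more. The errors are small on average under $\pi_k$, and the ratio constraint carries this over to all of $\Pi_\beta$.

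\section{Examples}

For fixed $\beta>1$, summing the series in \eqref{eq:new} gives
\[
J(\pi^*)-J(\hat\pi)\le\frac{2\sqrt2}{(1-\beta^{-1/2})^2}\,\Rmax\sqrt{\beta^T\epsilon}.
\]
Our first example matches this up to a factor that depends only on $\beta$. It hides the error behind a single action sequence, a familiar device in off-policy lower bounds (see, e.g., \citealp{zhang}).

\begin{proposition}\label{prop:sharp}
For all $\beta>1$, $T\ge2$ and $0<\epsilon\le\beta^{-T}$, there is a finite instance of Theorem \ref{thm:approx} with
\[
J(\pi^*)-J(\hat\pi)\ge\tfrac12(1-1/\beta)\,\Rmax\sqrt{\beta^T\epsilon}.
\]
\end{proposition}

Our second example shows that any proof has to use the recurrence of $c_t$.

\begin{proposition}\label{prop:recurrent}
If $c_t$ may be an arbitrary function of $h_t$, with $\hat r_t$ and $\hat P_t$ defined by conditioning under $\pi_k$, then for every $\beta>1$ the bound \eqref{eq:original} fails in an instance with $T=3$ and $\epsilon=0$.
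\end{proposition}

Both constructions are given in Appendix \ref{app:env}.

\section{Conclusions}

We showed that the ContraBAR policy improvement bound follows from a telescoping sum, Pinsker's inequality and a change of measure. Working with average errors throughout shortens the proof and yields the rate $\sqrt{\beta^T\epsilon}$. This rate is sharp, so removing the exponential dependence on the horizon would require an additional assumption.

\appendix

\section{Theorem proofs}\label{app:proofs}

\subsection*{Exact information states}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Move the positive sample to a uniformly random position $d$ in the list, and let $X=(t,h_t,a_t,y^1,\dots,y^M)$ record the result. Put $\rho(y)=p_t(y|h_t,a_t)/\nu_t(y|a_t)$ on the support of $\nu_t(\cdot|a_t)$. Given $t,h_t,a_t$ and $d=i$, the list has probability $\rho(y^i)\prod_j\nu_t(y^j|a_t)$. The posterior of $d$ given $X$ and the model's prediction of $d$ are therefore
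\[
\alpha_i=\frac{\rho(y^i)}{\sum_j\rho(y^j)},\qquad
\hat\alpha_i=\frac{\exp f(c_t,a_t,y^i)}{\sum_j\exp f(c_t,a_t,y^j)},
\]
and
\[
\mathcal L_M=-\E\log\hat\alpha_d=H(d|X)+\E\,\KL(\alpha\|\hat\alpha).
\]
The conditional entropy $H(d|X)$ is finite and does not depend on the model. The last term vanishes for $c_t=h_t$ and $f=\log\rho$. Hence any minimizer has $\hat\alpha=\alpha$ at every $X$ of positive probability.

Fix a possible history $h$ at time $t<T$, an action $a$, and $y'$ with $p_t(y'|h,a)>0$. Let $c=\sigma_t(h)$. The history $(h,a,y')$ is possible, so it has positive probability in the data. In particular, the support of $\nu_t(\cdot|a)$ contains that of $p_t(\cdot|h,a)$. For any $y$ with $\nu_t(y|a)>0$, the value $X=(t,h,a,y,y',\dots,y')$ has positive probability, as it can arise with $d=2$. At this value, $\alpha_1/\alpha_2=\hat\alpha_1/\hat\alpha_2$ reads
\[
\frac{\rho(y)}{\rho(y')}=\frac{\exp f(c,a,y)}{\exp f(c,a,y')}.
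\]
So $p_t(\cdot|h,a)$ is the probability distribution proportional to $\nu_t(\cdot|a)\exp f(c,a,\cdot)$, and it depends on $h$ only through $c$. By \eqref{eq:recurrent}, $(r_t,c_{t+1})$ is a function of $(c_t,a_t,y_t)$, which gives \textbf{P1} and \textbf{P2}.
\end{proof}

\begin{remark}\label{rem:finite}
Restricting to real valued scores leaves the infimum equal to $H(d|X)$, so the proof also covers a minimizer in that class. Indeed, take $c_t=h_t$ and $f=\log(\rho+1/n)$. Then $\hat\alpha_d$ lies between $\alpha_d$ and $1/M$ and tends to $\alpha_d$ as $n\to\infty$, and dominated convergence applies.
\end{remark}

\subsection*{Approximate information states}

\begin{proof}[Proof of Theorem \ref{thm:approx}]
Write $p_t=p_t(\cdot|h_t,a_t)$, $q_t=q_t(\cdot|c_t,a_t)$ and $K_t=\KL(p_t\|q_t)$. By \eqref{eq:chain}, Assumption \ref{ass:eps} says that $\E^{\pi_k}K_t\le\epsilon$.

Let $G_t=r_t+\hat V_{t+1}(c_{t+1})$. Each step of \eqref{eq:dp} adds one reward and averages, so $|G_t|\le(T-t)\Rmax$. By \eqref{eq:recurrent}, once $(c_t,a_t)$ is fixed, $G_t$ is a function of $y_t$ alone. Its mean under $q_t$ is $\hat Q_t(c_t,a_t)$, and its true mean given $(h_t,a_t)$ is its mean under $p_t$. Thus
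\[
\E[G_t|h_t,a_t]=\hat Q_t(c_t,a_t)+e_t,\qquad\text{where}\quad e_t=\int G_t\,d(p_t-q_t).
\]

\emph{Telescoping.} Since $\hat V_T=0$, every trajectory satisfies $\sum_tr_t-\hat V_0(c_0)=\sum_t(G_t-\hat V_t(c_t))$. Taking expectations under any $\pi\in\Pi_\beta$,
\begin{equation}\label{eq:telescope}
J(\pi)-\E\hat V_0(c_0)=\sum_{t=0}^{T-1}\E^\pi e_t+\sum_{t=0}^{T-1}\E^\pi\big[\hat Q_t(c_t,a_t)-\hat V_t(c_t)\big].
\end{equation}
Given $h_t$, the law of $a_t$ lies in $\Delta_t(c_t)$. By \eqref{eq:dp}, the last sum is therefore at most zero, and it equals zero for $\hat\pi$, which also belongs to $\Pi_\beta$. The term $\E\hat V_0(c_0)$ is the same for all policies, so subtracting gives
\begin{equation}\label{eq:gap}
J(\pi)-J(\hat\pi)\le\sum_{t=0}^{T-1}\big(\E^\pi e_t-\E^{\hat\pi}e_t\big).
\end{equation}

\emph{Bounding the errors.} For any $\pi\in\Pi_\beta$, the likelihood ratio of $(h_t,a_t)$ under $\pi$ and $\pi_k$ is $\prod_{j=0}^t\pi(a_j|h_j)/\pi_k(a_j|c_j)\le\beta^{t+1}$, because the environment's factors cancel. Using Pinsker's inequality, Jensen's inequality, and then this ratio together with $K_t\ge0$,
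\begin{equation}\label{eq:error}
\frac{\E^\pi|e_t|}{(T-t)\Rmax}\le\E^\pi\|p_t-q_t\|_1\le\E^\pi\sqrt{2K_t}\le\sqrt{2\,\E^\pi K_t}\le\sqrt{2\beta^{t+1}\epsilon}.
\end{equation}
Substituting \eqref{eq:error} into \eqref{eq:gap}, for both $\pi$ and $\hat\pi$, proves \eqref{eq:new}.

Finally, if $\epsilon\le1$, the right side of \eqref{eq:new} is at most $2\sqrt2\,\Rmax T^2\beta^T\epsilon^{1/3}$, which gives \eqref{eq:original}. If $\epsilon>1$, then \eqref{eq:original} follows from $J(\pi^*)-J(\hat\pi)\le2T\Rmax$.
\end{proof}

\begin{remark}
For \eqref{eq:original} alone, even Pinsker's inequality need not be quoted. For densities $p,q$, the Cauchy--Schwarz inequality and $1-x\le-\log x$ give
\[
\|p-q\|_1^2\le4\int(\sqrt p-\sqrt q)^2=8\,\E_p\big[1-\sqrt{q/p}\big]\le4\KL(p\|q).
\]
Using this in \eqref{eq:error} turns the constant $2\sqrt2$ above into $4$, which is still enough.
\end{remark}

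\section{Environments}\label{app:env}

In both environments the actions are $0$ and $1$, and the state $s_t=(a_0,\dots,a_{t-1})$ lists the past actions. The policy $\pi_k$ plays $1$ with probability $1/\beta$ at every step, so playing $1$ with certainty is allowed in $\Pi_\beta$. The hidden task contains a uniform sign $b$, which is revealed by the first reward $r_0=\Rmax b$. Rewards that are not specified are zero.

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Let $\eta=\sqrt{\beta^T\epsilon}\le1$. The task contains a second sign $u$ with $\E[u|b]=\eta b$, and the last reward is $r_{T-1}=\Rmax\,u\,a_0a_1\cdots a_{T-1}$. Take $c_t=s_t$, which satisfies \eqref{eq:recurrent}.

No information is lost at $t=0$, since $c_0=h_0$. At later times $y_t$ is determined by $(c_t,a_t)$, unless $t=T-1$ and all $T$ actions equal $1$. That event has probability $\beta^{-T}$ under $\pi_k$. On it, $u$ has mean $\eta b$ given the history and mean zero given the representation. By \eqref{eq:chain} and $\log(1+x)\le x$, the information loss is
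\[
\beta^{-T}\Big(\tfrac{1+\eta}2\log(1+\eta)+\tfrac{1-\eta}2\log(1-\eta)\Big)\le\beta^{-T}\eta^2=\epsilon.
\]

The actions of $\hat\pi$ are independent of the task, so $J(\hat\pi)=0$. Consider the policy that plays $a_0=1$, keeps playing $1$ if $b=1$, and follows $\pi_k$ if $b=-1$. It belongs to $\Pi_\beta$, and its return is $\frac12\Rmax\eta(1-\beta^{-(T-1)})\ge\frac12\Rmax\eta(1-1/\beta)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:recurrent}]
Let $T=3$ and $r_2=\Rmax\,b\,a_1$. Take $c_0=h_0$, $c_1=s_1$ and $c_2=h_2$, so that $b$ is forgotten at time $1$ and recovered at time $2$. Since $y_1$ is determined by $(s_1,a_1)$, Assumption \ref{ass:eps} holds with $\epsilon=0$. Under $\hat\pi$ the action $a_1$ is independent of $b$, so $J(\hat\pi)=0$. The policy that plays $a_1=1$ when $b=1$, and otherwise follows $\pi_k$, belongs to $\Pi_\beta$ and has return $\frac12\Rmax(1-1/\beta)>0$.
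\end{proof}

\end{document}
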